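# Functional optimal transport: minimax rates and design points for sparsely observed curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional optimal transport (FOT) fits a Hilbert–Schmidt operator between two distributions of curves by minimizing a squared Wasserstein distance plus a ridge penalty. We study this problem when $n$ curves from each distribution lie in a Hölder ball of order $s>0$ on $[0,1]$ and each is observed, without noise, at $d$ points. For a fixed penalty and any design independent of the curves, every estimator has worst-case excess objective at least of order

$$r=d^{-s}\big/\sqrt{d\,\min(d,\log n)}.$$

With independent uniform design points, we attain this bound whenever $d\le(\log n)^\kappa$ for a fixed $\kappa<(8s+1)/(2s+1)$. As $n\to\infty$ the minimax rate is therefore $d^{-s-1}$, against $d^{-s}$ on a common regular grid. A dimension-free result explains the exponent. If two laws on the Hölder ball have the same $d$-point marginals, their images under an operator of unit Schatten $p$-norm are within 1-Wasserstein distance $O(d^{-s-1/p})$. This is sharp for every $p\in[1,\infty]$, and FOT minimizers belong to the case $p=1$. Finally, for uniform design points with $d\to\infty$ and $\log d=o(\log n)$, we show that $r^2$ is the critical order of the penalty for uniform consistency in excess objective.

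**Keywords:** Optimal transport, Functional data analysis, Sparse design, Minimax lower bound, Trace-class operator

## 1 Introduction

Optimal transport compares two probability distributions by the cost of turning one into the other. Zhu et al. (2021) adapted it to distributions of curves. Given a source $\mu$ and a target $\nu$, their functional optimal transport (FOT) problem is to minimize

$$J(T)=W_2^2(T_\#\mu,\nu)+\eta\|T\|_{HS}^2 \tag{1}$$

over Hilbert–Schmidt operators $T$. Their method accepts curves recorded at different design points, by applying a quadrature rule to each curve. Their Theorem 4 states consistency when the number $d$ of points per curve grows fast enough, at a speed that is left unspecified. They ask how convergence depends on the design points, among other quantities, and they also point to the role of $\eta$.

This paper determines the best possible dependence on $d$ for sparsely observed Hölder curves. Numerical integration suggests an answer. From $d$ values of one curve of smoothness $s$, its integral can be computed with error $d^{-s}$ by a deterministic rule and $d^{-s-1/2}$ by a randomized one, and neither order can be improved (Bakhvalov, 1959; Novak, 2001). Sparse functional data analysis suggests a different answer, because mean functions and principal components can be estimated consistently with bounded $d$ (Cai and Yuan, 2011; Yan and Yao, 2026). For FOT with random design points and many curves, the answer lies strictly between these two. It is $d^{-s-1}$.

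There are two difficulties. First, $J$ depends on the whole law of $TX$, which is infinite dimensional, and the law of the curve $X$ itself is determined only to accuracy $d^{-s}$. We show that the penalty in (1) forces every minimizer to be of trace class, and that trace-class images of $\mu$ are determined $d$ times more accurately than $\mu$. Second, a lower bound must apply to all operators, including those that exploit the oscillations used to hide information from the design. We construct two sources whose optimal operators have opposite signs, and we bound what any operator can gain from the oscillations.

Our analysis has limits. Observations are noiseless, and the matching upper bound concerns designs in which $d$ is at most a power of $\log n$. The estimator uses the value of $s$, and we make no claim about its computational cost.

For distributions on a Hölder ball of order $s$, with $r$ as in the abstract, we prove the following.

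- The $d$-point marginals determine images under the Schatten $p$-ball to the exact order $d^{-s-1/p}$ (Theorem 1).
- For fixed $\eta$, the minimax excess objective is at least of order $r$ under every design independent of the curves. Uniform random design points attain this order when $d\le(\log n)^\kappa$ and $\kappa<(8s+1)/(2s+1)$. A design shared by all curves cannot beat $d^{-s}$ (Theorem 2).
- For each $d$, two sources can share all $d$-point marginals while their optimal operators stay a distance apart that depends only on $\eta$ (Corollary 2).
- The minimax excess objective is bounded away from zero when $\eta\le cr^2$. With uniform design points, it vanishes when $\eta/r^2\to\infty$, $d\to\infty$ and $\log d=o(\log n)$ (Theorem 3).

### 1.1 Organization

Section 2 fixes notation and recalls standard facts. Section 3 studies what the $d$-point marginals determine. Section 4 presents the estimator, the hard examples and the minimax theorems. Section 5 contains the proofs, and Section 6 discusses related work and open questions.

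## 2 Preliminaries

### 2.1 Optimal transport

We write $\Pi(\mu,\nu)$ for the set of couplings, $T_\#\mu$ for the pushforward, and $W_1,W_2$ for the Wasserstein distances in the Hilbert norm. We use the gluing lemma and Kantorovich–Rubinstein duality (Villani, 2008). For measures on the unit ball, the duality reads

$$W_1(\mu,\mu')=\sup\Big\{\int\phi\,d(\mu-\mu'):\ \phi\text{ is 1-Lipschitz},\ |\phi|\le1\Big\}. \tag{2}$$

### 2.2 Functional data analysis

Let $H=L^2[0,1]$, let $\mathbf 1$ be the constant function, and put $(u\otimes v)f=\langle u,f\rangle v$. The Schatten norm $\|T\|_p$ is the $\ell^p$ norm of the singular values. Thus $\|T\|_1$ is the trace norm, $\|T\|_2=\|T\|_{HS}$, and $\|T\|_\infty$ is the operator norm. For $X\sim\mu$, set $\Sigma_\mu=E[X\otimes X]$ and $\varphi_\mu(\xi)=Ee^{i\langle\xi,X\rangle}$.

Fix $s>0$ and $\ell=\lceil s\rceil-1$. The Hölder ball $\mathcal F$ consists of the functions with $\|f^{(j)}\|_\infty\le1$ for $0\le j\le\ell$ and $|f^{(\ell)}(t)-f^{(\ell)}(t')|\le|t-t'|^{s-\ell}$. It is a compact, convex, symmetric subset of the unit ball of $H$. Let $\mathcal P$ be the set of Borel probability measures on $\mathcal F$. We need three standard facts.

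**(F1) Projection.** For each $k\ge1$, piecewise polynomials give an orthogonal projection $P_k$ of rank at most $k$ with $\|f-P_kf\|\le Ck^{-s}$ on $\mathcal F$.

**(F2) Reconstruction.** Given $m>\ell$ distinct points and $f\in\mathcal F$, let $\tilde f(t)$ be the largest value of $g(t)$ among the $g\in\mathcal F$ that agree with $f$ at those points. This is upper semicontinuous in $t$ and the data, hence measurable. If $h(t)$ is the distance from $t$ to the $(\ell+1)$-th nearest point, then

$$|f(t)-\tilde f(t)|\le\rho(t):=2\,(2h(t))^s .$$

Indeed, by Rolle's theorem each derivative of $f-g$ of order at most $\ell$ has a zero within $h(t)$ of $t$, and we integrate the Hölder bound $\ell$ times.

On the grid $\{j/m\}_{j=1}^m$ we have $\rho\le Cm^{-s}$. For independent uniform points, $h(t)$ is stochastically dominated by a $\mathrm{Beta}(\ell+1,m-\ell)$ variable. Hence $E\rho(t)^2\le C_1m^{-2s}$ for every $t$, with $C_1$ depending only on $s$.

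**(F3) Bumps.** There is a smooth nonzero $b\ge0$, supported in $(0,1)$, such that

$$f_x(t)=m^{-s}\sum_{j=1}^m x_j\,b(mt-j+1)$$

belongs to $\frac12\mathcal F$ for all $m$ and all $x\in[-1,1]^m$. Moreover,

$$\langle f_x,\mathbf 1\rangle=\Big(\int b\Big)m^{-s-1}\sum_jx_j,\qquad \langle f_x,f_y\rangle=\|b\|^2m^{-2s-1}\langle x,y\rangle .$$

Each value $f_x(t)$ depends on at most one coordinate of $x$.

## 3 Functional optimal transport: minimizers and identifiability analysis

We consider (1) for operators from $H$ to $H$, with $\eta>0$, under the following assumption.

**(A.1)** The source $\mu$ and the target $\nu$ belong to $\mathcal P$.

Minimizers need not be unique. For $\mu=\nu=\frac12(\delta_{\mathbf 1}+\delta_{-\mathbf 1})$ we have $J(a\,\mathbf 1\otimes\mathbf 1)=(1-|a|)^2+\eta a^2$, and both $a=\pm1/(1+\eta)$ give minimizers. So the strict convexity and uniqueness stated in Lemma 2(ii) and Theorem 2 of Zhu et al. (2021) fail in general. The reason is that $T_\#\mu$ is not affine in $T$. We use neither statement, and we measure error by the *excess objective* $J(T)-\min J$.

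Expanding the square gives

$$J(T)=E_\nu\|Y\|^2+\langle T,T(\Sigma_\mu+\eta)\rangle_{HS}-2\Psi_{\mu,\nu}(T), \tag{3}$$

where $\Psi_{\mu,\nu}(T)=\max_{\pi\in\Pi(\mu,\nu)}E_\pi\langle TX,Y\rangle$. On $\mathcal F\times\mathcal F$, the quantity $\langle TX,Y\rangle=\langle X,T^*Y\rangle$ is 1-Lipschitz in $TX$ and also in $T^*Y$. The gluing lemma therefore yields

$$|\Psi_{\mu,\nu}(T)-\Psi_{\mu',\nu'}(T)|\le W_1(T_\#\mu,T_\#\mu')+W_1(T^*_\#\nu,T^*_\#\nu'). \tag{4}$$

We will only need (4) for operators derived from minimizers, which have additional structure.

**Lemma 1.** *Under (A.1), $J$ has a minimizer, and every minimizer $T$ satisfies the following.*

*(i) $\|T\|_{HS}^2\le1/\eta$ and $\|T\|_1\le1/\eta$.*

*(ii) For each $k\ge1$ there is an operator $T'$ of rank at most $3k$ with $\|T'\|_1\le2/\eta$ and $|\langle(T-T')f,g\rangle|\le Ck^{-4s-1}$ for all $f,g\in\mathcal F$. Here $C$ depends on $s$ and $\eta$.*

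Write $\mu\sim_d\mu'$ if $(X(t_1),\dots,X(t_d))$ has the same law under $\mu$ and $\mu'$ for all $t_1,\dots,t_d$. No number of curves observed at $d$ points can distinguish two such measures.

**Theorem 1.** *There are $c,C>0$, depending only on $s$, such that for all $d\ge1$ and $1\le p\le\infty$,*

$$c\,d^{-s-1/p}\le\sup_{\substack{\mu,\mu'\in\mathcal P\\ \mu\sim_d\mu'}}\ \sup_{\|T\|_p\le1}W_1(T_\#\mu,T_\#\mu')\le C\,d^{-s-1/p}.$$

The case $p=\infty$ gives the deterministic quadrature rate, and $p=2$ gives the randomized one. In particular, a bound on these distances over a Hilbert–Schmidt ball cannot beat $d^{-s-1/2}$. Lemma 1 lets us use $p=1$.

**Corollary 1.** *Let $d\ge2$, and let $\mu\sim_d\mu'$ and $\nu\sim_d\nu'$ in $\mathcal P$. Every minimizer for $(\mu',\nu')$ has excess objective at most $Cd^{-s-1}/\eta$ for $(\mu,\nu)$, where $C$ depends only on $s$.*

## 4 Estimation, functional design and regularization

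We observe $n\ge3$ curves from each of $\mu$ and $\nu$, all independent, and each curve is evaluated at $d$ known points. A *design* is any joint law of these $2nd$ points that is independent of the curves. In the *uniform design*, the points are i.i.d. uniform on $[0,1]$. In a *common design*, all curves share one deterministic set of $d$ points. For a given design, define

$$\mathcal R(n,d,\eta)=\inf_{\hat T}\sup_{\mu,\nu\in\mathcal P}E\big[J(\hat T)-\min J\big],$$

where estimators may be randomized. Throughout,

$$L=\min(d,\log n),\qquad r=d^{-s}/\sqrt{dL}.$$

### 4.1 Estimation via design points

Our estimator pools the curves to estimate the characteristic functional $\varphi_\mu$ at frequencies of norm up to order $1/r$. It then selects a measure in $\mathcal P$ that fits these estimates.

**Lemma 2.** *There are $c_0,C>0$, depending only on $s$, with the following property. Under the uniform design, let $k\ge1$ satisfy $k\log(2d)\le c_0L$. Then there is an estimator $\hat\mu$, taking finitely many values in $\mathcal P$, such that for every $\mu\in\mathcal P$, with probability at least $1-Cr^2$,*

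$$\|\Sigma_{\hat\mu}-\Sigma_\mu\|_\infty\le Cr^2,\qquad W_1(T_\#\hat\mu,T_\#\mu)\le Cr\|T\|_1\quad\text{for all }T\text{ of rank at most }k.$$

We construct $\hat\nu$ in the same way, and let $\hat T$ be a minimizer of (1) for $(\hat\mu,\hat\nu)$.

### 4.2 Sources that the design cannot separate

The first ingredient of the lower bounds is a pair of random sign vectors. They look alike on any $d$ coordinates, but their sums have different mean absolute values.

**Lemma 3.** *For $n\ge3$ and $d\ge1$ there are an even integer $m\asymp d$, an integer $\Delta\asymp\sqrt{d/L}$ with $\Delta\le m$, and symmetric random vectors $x^0,x^1\in\{-1,1\}^m$ with the following properties. Here $S_i=\sum_jx^i_j$, and all constants are absolute.*

*(i) On any set of at most $d$ coordinates, the laws of $x^0$ and $x^1$ are within total variation distance $1/(2n)$. They are equal if $\log n\ge d$.*

*(ii) $E|S_0|-E|S_1|\ge c\Delta$ and $ES_i^2\le C\Delta^2$.*

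*(iii) $E\langle x^i,v\rangle^2\le C|v|^2$ for all $v\in\mathbb R^m$.*

The second ingredient lets this difference decide the sign of the optimal operator. Let $u\in H$ be a unit vector, let $A>0$, and let $R_0,R_1$ be symmetric random curves, with $Au,R_0,R_1\in\frac12\mathcal F$. Define

$$\mu_+=\tfrac12\mathrm{Law}(Au+R_0)+\tfrac12\mathrm{Law}(-Au+R_1),\qquad \nu_*=\tfrac14\delta_{\mathbf 1}+\tfrac34\delta_0,$$

and define $\mu_-$ by exchanging $R_0$ and $R_1$. Let $R$ be distributed as the equal mixture of $R_0$ and $R_1$, and put

$$\beta=\frac{A^2}{A^2+\eta},\qquad \varepsilon=\frac{E|\langle R_0,u\rangle|-E|\langle R_1,u\rangle|}{A}.$$

**Lemma 4.** *There is an absolute constant $C_0$ with the following property. Suppose that $\lambda>0$ satisfies $C_0\lambda^2\le\beta\varepsilon$ and*

$$E\langle R,u\rangle^2\le\lambda^2A^2,\qquad E|\langle R,w\rangle|\le\lambda\big(E\langle R,w\rangle^2+\eta\|w\|^2\big)^{1/2}\quad\text{for all }w\perp u. \tag{5}$$

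*Then, for the pair $(\mu_\pm,\nu_*)$, every $T$ with $\pm\langle Tu,\mathbf 1\rangle\le0$ has excess objective at least $\beta\varepsilon/16$. Moreover, every minimizer has $\pm\langle Tu,\mathbf 1\rangle\ge\beta/(64A)$.*

### 4.3 Minimax rates

We can now state the main result.

**Theorem 2.** *Fix $s>0$, $\eta>0$ and $1\le\kappa<(8s+1)/(2s+1)$. There are $c,C>0$, depending only on these parameters, such that the following hold for $n\ge3$ and $d\ge1$.*

*(i) Under every design, $\mathcal R(n,d,\eta)\ge cr$.*

*(ii) Under the uniform design, $\mathcal R(n,d,\eta)\le Cr$ whenever $d\le(\log n)^\kappa$.*

*(iii) Under every common design, $\mathcal R(n,d,\eta)\ge cd^{-s}$. For the regular grid, $\limsup_{n\to\infty}\mathcal R(n,d,\eta)\le Cd^{-s}$.*

The construction behind part (i) also shows that the requirement $d\to\infty$ cannot be dropped from a consistency theorem for the operator.

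**Corollary 2.** *For every $d\ge1$ and $\eta>0$ there are finitely supported $\mu_+\sim_d\mu_-$ in $\mathcal P$ such that any minimizers $T_\pm$ for $(\mu_\pm,\nu_*)$ satisfy*

$$\|T_+-T_-\|_{HS}\ge\frac1{16(1+4\eta)}.$$

A smaller penalty reduces shrinkage, but it allows the operator to amplify features that the design cannot resolve. The last theorem locates the transition.

**Theorem 3.** *Fix $s>0$.*

*(i) There is $c>0$, depending only on $s$, such that under every design and for all $n\ge3$ and $d\ge1$, the condition $\eta\le cr^2$ implies $\mathcal R(n,d,\eta)\ge c$.*

*(ii) Under the uniform design, $\mathcal R(n,d,\eta)\to0$ along every sequence with $d\to\infty$, $\log d=o(\log n)$ and $\eta/r^2\to\infty$.*

Three remarks help to interpret these results.

- The lower bounds hold even when the target is known to be the two-point measure $\nu_*$.
- Since $(8s+1)/(2s+1)>1$, Theorem 2 contains a phase transition for every $s$. Under the uniform design, the rate is $d^{-s-1}$ for $d\le\log n$, where more curves do not improve the order. It is $d^{-s-1/2}(\log n)^{-1/2}$ for $\log n\le d\le(\log n)^\kappa$.
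- For Lipschitz curves and sufficiently large $n$, excess objective $\epsilon$ requires order $\epsilon^{-1}$ points on a common grid, but only order $\epsilon^{-1/2}$ uniform points per curve.

## 5 Proofs

**Notations.** Constants $c,C>0$ may change from line to line and have the dependence stated in the result being proved. We write $a\asymp b$ for $cb\le a\le Cb$, and $\mathrm{TV}$ for total variation distance. Two classical results are used.

- *Bernstein's inequality* (Nikol'skii, 1975). If a bounded smooth $F:\mathbb R^k\to\mathbb R$ has Fourier transform supported in the ball of radius $\Lambda$, then its $j$-th derivative in a direction $x$ is bounded by $(\Lambda|x|)^j\sup|F|$.
- *Median of means* (Lugosi and Mendelson, 2019). From $n$ i.i.d. real variables of variance at most $v$, this estimator recovers the mean within $C\sqrt{v\log(1/\gamma)/n}$ with probability at least $1-\gamma$, provided $1\le\log(1/\gamma)\le cn$.

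### Structure of minimizers

*Proof of Lemma 1.* For $\pi\in\Pi(\mu,\nu)$, let $C_\pi=E_\pi[X\otimes Y]$. The strictly convex function $T\mapsto E_\pi\|TX-Y\|^2+\eta\|T\|_{HS}^2$ has the unique minimizer $C_\pi(\Sigma_\mu+\eta)^{-1}$. Its minimum is

$$E\|Y\|^2-\|C_\pi(\Sigma_\mu+\eta)^{-1/2}\|_{HS}^2 .$$

Since $\mathcal F$ is compact, this is continuous in $\pi$ on the weakly compact set $\Pi(\mu,\nu)$. Hence $J$ has a minimizer. Any minimizer $T$, together with an optimal coupling $\pi$ for it, satisfies

$$T=E_\pi[X'\otimes Y],\qquad X'=(\Sigma_\mu+\eta)^{-1}X .$$

As $\|X'\|\le1/\eta$, we obtain $\|T\|_1\le1/\eta$. Also $\eta\|T\|_{HS}^2\le J(0)\le1$. This proves (i).

For (ii), convexity and symmetry of $\mathcal F$ give $\Sigma_\mu g=E[\langle X,g\rangle X]\in\|g\|\mathcal F$. Therefore

$$X'=\eta^{-1}(X-\Sigma_\mu X')\in\eta^{-1}(1+\eta^{-1})\mathcal F.$$

Let $Q=I-P_k$ and $S=QTQ=E[QX'\otimes QY]$. By (F1), $\|S\|_1\le Ck^{-2s}$. Remove the $k$ leading terms of the singular value decomposition of $S$, and call the remainder $S'$. Then

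$$S'=QS'Q,\qquad \|S'\|_\infty\le\|S\|_1/k,\qquad \|S'\|_1\le\|T\|_1 .$$

Hence $|\langle S'f,g\rangle|\le\|S'\|_\infty\|Qf\|\|Qg\|\le Ck^{-4s-1}$ for $f,g\in\mathcal F$. Since $T-S=P_kT+QTP_k$ has rank at most $2k$, we may take $T'=T-S'$. ∎

### Identifiability analysis

The upper bounds rest on a smoothing that divides a fixed bandwidth among the singular directions of an operator. Let $\zeta_1,\zeta_2,\dots$ be i.i.d. with density proportional to $(\sin(z/4)/z)^4$. They have finite variance, and their characteristic function vanishes outside $[-1,1]$. Given $\Lambda>0$ and a singular value decomposition $T=\sum_{j\le k}\sigma_j\,u_j\otimes v_j$ with $\sigma_j>0$, put

$$\tau_j=\Lambda\sqrt{\sigma_j/\|T\|_1},\qquad Z=\sum_{j\le k}\tau_j^{-1}\zeta_ju_j .$$

Then, whatever the rank,

$$\sum_j\tau_j^2=\Lambda^2,\qquad E\|TZ\|\le C\Big(\sum_j\sigma_j^2/\tau_j^2\Big)^{1/2}=\frac{C\|T\|_1}{\Lambda}. \tag{6}$$

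*Proof of Theorem 1.*

*Step 1: smoothing.* For the upper bound we may assume $m=\lfloor d/2\rfloor>\ell$, because the distance is always at most 2. Replacing $T$ by $TP_q$ and letting $q\to\infty$, we may also assume that $T$ is nonzero and of finite rank. Write $T=T_1+T_2$, where $T_1$ contains the $m$ leading singular terms. Then

$$\|T_1\|_1\le m^{1-1/p},\qquad\|T_2\|_\infty\le m^{-1/p}.$$

Apply (F2) on the grid of $m$ points to write $X=\tilde X+R$, with $\|R\|\le\varrho:=Cm^{-s}$. Construct $Z$ for $T_1$ with $\Lambda=m/(e^2\varrho)$. For $\phi$ as in (2), define

$$F_g(x)=E_Z\,\phi\big(Tg+T_1(x+Z)\big).$$

By (6),

$$|\phi(TX)-F_{\tilde X}(R)|\le\|T_2R\|+E\|T_1Z\|\le Cm^{-s-1/p}.$$

*Step 2: polynomial approximation.* The function $F_g$ depends only on the finitely many coordinates $\langle x,u_j\rangle$. In these coordinates it is the convolution of a function bounded by 1 with the density of $Z$. Its Fourier transform is supported in $\prod_j[-\tau_j,\tau_j]$, which lies in the ball of radius $\Lambda$. Let $G_g$ be its Taylor polynomial of degree $m-1$ at zero. Bernstein's inequality gives

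$$|F_{\tilde X}(R)-G_{\tilde X}(R)|\le(\Lambda\varrho)^m/m!\le e^{-m}.$$

The variable $G_{\tilde X}(R)$ is a finite sum of terms $a(\tilde X)\prod_{i\le j}\langle R,u_{k_i}\rangle$, with $j<m$ and $a$ bounded and measurable. By Fubini's theorem, such a term has expectation

$$\int E\big[a(\tilde X)R(t_1)\cdots R(t_j)\big]\prod_{i\le j}u_{k_i}(t_i)\,dt_1\cdots dt_j .$$

The inner expectation involves $X$ only at the grid and at $t_1,\dots,t_j$, that is, at no more than $d$ points. It is thus the same under $\mu$ and $\mu'$. By (2),

$$W_1(T_\#\mu,T_\#\mu')\le Cm^{-s-1/p}+2e^{-m}\le Cd^{-s-1/p}.$$

*Step 3: lower bound.* We use the Gilbert–Varshamov construction. Let now $m=20d$, so that

$$V:=\sum_{i\le d}\binom mi\le(20e)^d<2^{10d}.$$

Choose $a_1,\dots,a_m\in\mathbb F_2^{10d}$ successively, each avoiding all sums of at most $d-1$ earlier ones. Any $d$ of them are linearly independent. So the uniform law on any coset of the code $\mathcal C=\{(a_j\cdot v)_{j\le m}:v\in\mathbb F_2^{10d}\}$ is uniform on any $d$ coordinates. Since $|\mathcal C|V<2^m$, some $z$ has Hamming distance greater than $d$ from $\mathcal C$. By linearity, so does every point of $\mathcal C+z$.

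Identify bits with signs, and let $\mu,\mu'$ be the laws of $f_x$ for $x$ uniform on $\mathcal C$ and on $\mathcal C+z$. Then $\mu\sim_d\mu'$. By (F3), their supports are at distance at least $2\sqrt d\,\|b\|m^{-s-1/2}\ge cd^{-s}$. Take $T$ to be $m^{-1/p}$ times the projection onto the span of the $m$ bumps. Then $\|T\|_p=1$, and the images of the supports are at distance at least $cd^{-s-1/p}$. ∎

*Proof of Corollary 1.* Two-point marginals determine $\Sigma_\mu$ and $E_\nu\|Y\|^2$. By (3), (4) and Theorem 1, the two objectives differ at $T$ by at most $C\|T\|_1d^{-s-1}$. Apply this at a minimizer of each, using Lemma 1(i). ∎

### Estimation from uniform design points

*Proof of Lemma 2.* Set

$$m=\lfloor d/2\rfloor,\qquad\bar m=m/e^2,\qquad\Lambda^2=\frac{L\,\bar m\,m^{2s}}{8C_1},\qquad\delta=e^{-L\min(s,1)/16}.$$

The hypothesis gives $L\ge(\log2)/c_0$. Taking $c_0$ small, we may therefore assume that $n$ and $d$ are large, $m>\ell$, $k\le d$, and $1\le\Lambda\asymp1/r\le d^{s+1}$. Decreasing $c_0$ further ensures

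$$\Lambda^4(4k\Lambda)^k\le(2d)^{Ck}\le e^{Cc_0L}\le1/\delta. \tag{7}$$

*Step 1: one curve and one frequency.* Fix $\xi$ with $\|\xi\|\le\Lambda$. Build $\tilde X$ and $\rho$ from the first $m$ design points of a curve $X$, and put $R=X-\tilde X$. The event

$$\mathcal A=\Big\{\int\xi^2\rho^2\le2C_1m^{-2s}\Lambda^2\Big\}$$

depends only on these points. Its probability $p_\xi$ does not depend on $\mu$, and $p_\xi\ge1/2$ by (F2) and Markov's inequality.

Let $t_1,\dots,t_m$ be the next $m$ design points. For the analysis, extend them to an infinite i.i.d. sequence. With an independent $N\sim\mathrm{Poisson}(\bar m)$, define

$$\Phi^*=\frac{1_{\mathcal A}}{p_\xi}\,e^{i\langle\xi,\tilde X\rangle}\prod_{j\le N}\Big(1+\frac{i\,\xi(t_j)R(t_j)}{\bar m}\Big),\qquad\Phi=\Phi^*1_{\{N\le m\}}.$$

The variable $\Phi$ can be computed from the data and $N$. For i.i.d. integrable factors $U_j$, we have $E\prod_{j\le N}U_j=\exp(\bar m(EU_1-1))$. Apply this to the factors above and to their squared moduli, conditionally on $X$ and the first $m$ points. Since $\mathcal A$ is independent of $X$,

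$$E\Phi^*=\varphi_\mu(\xi),\qquad E|\Phi^*|^2=E\Big[\frac{1_{\mathcal A}}{p_\xi^2}\exp\Big(\frac1{\bar m}\int\xi^2R^2\Big)\Big]\le2e^{L/4}.$$

We have $P(N>m)\le(e\bar m/m)^m=e^{-m}$ and $m\ge(L-1)/2$. The Cauchy–Schwarz inequality gives

$$|E\Phi-\varphi_\mu(\xi)|\le2e^{-L/8}\le2\delta,\qquad E|\Phi|^2\le2n^{1/4}.$$

*Step 2: all frequencies.* Let $q=\lceil\delta^{-2/s}\rceil\le2n^{1/8}$. Let $\mathcal G$ be a $\delta$-net of the ball of radius $\Lambda$ in the range of $P_q$, with $|\mathcal G|\le(3\Lambda/\delta)^q$. Then $\log(|\mathcal G|/\delta)\le Cn^{1/4}$. By (F1) and (7), for every $\|\xi\|\le\Lambda$ there is $\xi'\in\mathcal G$ with

$$\sup_{f\in\mathcal F}|\langle\xi-\xi',f\rangle|\le C\Lambda q^{-s}+\delta\le C\delta.$$

For each $\xi\in\mathcal G$, apply median of means to the real and imaginary parts of the $n$ copies of $\Phi$. With probability at least $1-\delta$, all the resulting estimates are within $2\delta+Cn^{-1/4}\le C\delta$ of $\varphi_\mu(\xi)$.

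Fix a finite subset of $\mathcal P$ whose vectors $(\varphi(\xi))_{\xi\in\mathcal G}$ are $\delta$-dense, in the maximum norm, among those of $\mathcal P$. Let $\hat\mu$ be the member closest to the estimates. With probability at least $1-\delta\ge1-Cr^2$,

$$\sup_{\|\xi\|\le\Lambda}|\varphi_{\hat\mu}(\xi)-\varphi_\mu(\xi)|\le C\delta. \tag{8}$$

We work on this event from now on.

*Step 3: second moments.* For a unit vector $v$ and any measure in $\mathcal P$, the Taylor expansion of the cosine gives

$$\big|1-\operatorname{Re}\varphi(v/\Lambda)-\tfrac12\Lambda^{-2}\langle\Sigma v,v\rangle\big|\le\Lambda^{-4}.$$

By (7) and (8), $\|\Sigma_{\hat\mu}-\Sigma_\mu\|_\infty\le C(\Lambda^2\delta+\Lambda^{-2})\le Cr^2$.

*Step 4: Wasserstein distances.* Let $\|T\|_1=1$. We take its rank to be $k$, since smaller ranks only improve the bounds. With $Z$ as in (6), the variable $T(X+Z)$ is a function of

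$$V=(\tau_j\langle X,u_j\rangle+\zeta_j)_{j\le k}.$$

The characteristic function of $V$ at $\omega$ is $\varphi_\mu(\sum_j\omega_j\tau_ju_j)\prod_jEe^{i\omega_j\zeta_j}$. It vanishes outside $[-1,1]^k$, and inside this cube $\|\sum_j\omega_j\tau_ju_j\|\le\Lambda$. By (8) and Fourier inversion, the densities of $V$ under $\mu$ and $\hat\mu$ differ pointwise by at most $C\delta$.

Under either law, $V$ leaves $[-2k\Lambda,2k\Lambda]^k$ with probability at most $kP(|\zeta_1|>k\Lambda)\le C\Lambda^{-2}$. By (7), the $L^1$ distance between the densities is therefore at most

$$C(4k\Lambda)^k\delta+C\Lambda^{-2}\le C/\Lambda .$$

Together with (2) and (6), this gives $W_1(T_\#\hat\mu,T_\#\mu)\le C/\Lambda\le Cr$. ∎

### Construction of the hard sources

*Proof of Lemma 3.*

*Step 1: matching moments.* Let $a\ge1$ be odd, $Q=4a$ and $N=Q+1$. Thus $N$ may be any positive integer congruent to 5 modulo 8. With $\mathsf T_a$ the Chebyshev polynomial of degree $a$, put

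$$q(j)=\Big(\frac{\mathsf T_a(j/Q)}{aj/Q}\Big)^4,\qquad g(j)=(-1)^j\,\frac{\binom{2Q}{Q+j}}{\binom{2Q}{Q}}\,q(j)\quad(|j|\le Q),$$

and set $g(j)=0$ for other integers. The function $q$ is an even polynomial of degree $Q-4$. It satisfies $q(0)=1$ and $0\le q(j)\le(4/j)^4$ for $1\le|j|\le Q$. Hence $g(0)=1$ and $\sum_j(1+j^2)|g(j)|\le C$.

An alternating binomial sum of order $2Q$ annihilates polynomials of degree below $2Q$. So $g$ annihilates all polynomials of degree at most $N$, and so does

$$h(j)=g(j-1)-2g(j)+g(j+1).$$

The sequence $h$ is even and supported on $\{-N,\dots,N\}$. It satisfies

$$h(0)\le-2,\qquad\sum_j(1+j^2)|h(j)|\le C,\qquad\sum_j|j|\,h(j)=2g(0)=2.$$

Its positive and negative parts have the same mass, which lies in $[2,C]$. Normalize them to probability laws $p_0,p_1$. These laws are symmetric, share their first $N$ moments, and satisfy $E_{p_0}|j|-E_{p_1}|j|\ge c$ and $E_{p_i}j^2\le C$.

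*Step 2: the sign vectors.* Choose the parameters as follows.

- If $\log n\ge d$, take the least admissible $N\ge d$, and $\Delta=1$.
- Otherwise, take the least admissible $N\ge\log_2(2n)$, and $\Delta=\lceil(2^{17}d/N)^{1/2}\rceil$.

In both cases $N\asymp L$ and $\Delta\asymp\sqrt{d/L}$. Put $M=\Delta^2$ and $m=2NM\asymp d$.

To generate $x^i$, draw $j\sim p_i$. Then draw $\omega$ uniformly among the vectors in $\{-1,1\}^{2N}$ with sum $2j$. Split the $m$ coordinates into $2N$ blocks of size $M$. Given $\omega$, fill the blocks independently, block $l$ being uniform among the sign vectors with sum $\omega_l\Delta$. This is possible because $M$ and $\Delta$ have the same parity. The vector is symmetric and has sum $2j\Delta$, which proves (ii).

Given $\omega$, each block is exchangeable with a fixed sum. Its covariance is therefore at most $\frac M{M-1}I\preceq2I$ if $M>1$, and is zero if $M=1$. Each coordinate in block $l$ has conditional mean $\omega_l/\Delta$. By exchangeability, $E\omega\omega^\top$ has eigenvalue $2Ej^2/N$ on constant vectors and an eigenvalue at most 2 on their complement. Writing $\bar v_l$ for the sum of $v$ over block $l$, we get

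$$E\langle x^i,v\rangle^2\le2|v|^2+\frac CM\sum_l\bar v_l^2\le C|v|^2.$$

This proves (iii).

*Step 3: indistinguishability.* Fix at most $d$ observed coordinates. Let $P_l^\pm$ be the law of those in block $l$ given $\omega_l=\pm1$, and let $\gamma_l=\mathrm{TV}(P_l^+,P_l^-)$. The observed coordinates have joint law

$$E\bigotimes_l\Big(\frac{P_l^++P_l^-}2+\omega_l\,\frac{P_l^+-P_l^-}2\Big).$$

Given $j$, any $k$ specified entries of $\omega$ are all positive with probability $\binom{N+j}k/\binom{2N}k$. Hence $E[\prod_{l\in B}\omega_l\mid j]$ is a polynomial in $j$ of degree at most $|B|$. When we expand the product, the terms with $|B|\le N$ agree under $p_0$ and $p_1$. The total variation distance is therefore at most

$$\sum_{|B|>N}\ \prod_{l\in B}\gamma_l . \tag{9}$$

If $\log n\ge d$, at most $N$ of the $\gamma_l$ are nonzero, so (9) vanishes.

In the other case, call a block *light* if it contains at most $2^{-16}M$ observed coordinates. At most $2^{16}d/M\le N/2$ blocks are not light. A block without observed coordinates has $\gamma_l=0$.

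If a light block has an observed coordinate, then $M\ge2^{16}$. Reveal its observed coordinates one at a time. After any history, the conditional probabilities of a plus sign under $P_l^+$ and $P_l^-$ lie in $[1/4,3/4]$ and differ by at most $2\Delta/M$. Each coordinate thus contributes at most $\frac{16}3(2\Delta/M)^2\le22/M$ to the Kullback–Leibler divergence. The chain rule and Pinsker's inequality give $\gamma_l\le(11\cdot2^{-16})^{1/2}\le2^{-6}$.

Each set $B$ in (9) contains at least $N/2$ light blocks. So (9) is at most $4^N2^{-3N}=2^{-N}\le1/(2n)$. ∎

*Proof of Lemma 4.* By symmetry of $R_0$ and $R_1$, we have $\mu_-=(-I)_\#\mu_+$. It suffices to treat $X\sim\mu_+$. Put $e_i=E|\langle R_i,u\rangle|/A$. By (5), $e_i\le\sqrt2\lambda$. Thus $C_0\lambda^2\le\varepsilon\le\sqrt2\lambda$, which gives $\lambda\le1/2$ and $\varepsilon\le1$ when $C_0$ is large.

*Step 1: reduction to a linear functional.* Let $w=T^*\mathbf 1$ and $a=\langle w,u\rangle=\langle Tu,\mathbf 1\rangle$. Projecting the output of $T$ onto $\mathbf 1$ does not increase $J$. Hence $J(T)\ge J(w\otimes\mathbf 1)=\frac14-G(w)$, where

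$$G(w)=2\psi(w)-E\langle X,w\rangle^2-\eta\|w\|^2,\qquad\psi(w)=\max E[\langle X,w\rangle B].$$

The maximum runs over Bernoulli$(1/4)$ variables $B$ coupled with $X$. In particular $\min J=\frac14-\max G$, and $\psi$ is subadditive and positively homogeneous.

*Step 2: the directions $\pm u$.* Let $B$ select the upper half of the component $Au+R_0$, ordered by $\langle R_0,u\rangle$ with ties broken at random. This gives

$$\psi(u)\ge\tfrac A4(1+e_0).$$

For upper bounds, use $E[VB]\le A/4+E(V-A)_+$ with $V=\pm\langle X,u\rangle$, together with $(v-2A)_+\le v^2/(8A)$ and (5). We obtain

$$\psi(-u)\le\tfrac A4(1+e_1+\lambda^2/2),\qquad\psi(u)\le\tfrac A4(1+e_0+\lambda^2/2)\le A .$$

Put $\gamma=A^2+\eta$. Since $R_0$ and $R_1$ have mean zero, $E\langle X,w\rangle^2=A^2a^2+E\langle R,w\rangle^2$. Maximizing $G$ over positive multiples of $u$ gives

$$\max G\ge\frac{\psi(u)^2}{(1+\lambda^2)\gamma}\ge\frac\beta{16}(1+2e_0)-C\lambda^2. \tag{10}$$

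*Step 3: all other directions.* Write $w=au+w'$ with $w'\perp u$, and put $D^2=E\langle R,w'\rangle^2+\eta\|w'\|^2$. By (5), $\psi(w')\le\lambda D$. The inequality $(x+y)^2\ge x^2/2-y^2$ and (5) also give

$$E\langle X,w\rangle^2+\eta\|w\|^2\ge(1-\lambda^2)\gamma a^2+D^2/2 .$$

Since $2\lambda D-D^2/2\le2\lambda^2$,

$$G(w)\le2\psi(au)-(1-\lambda^2)\gamma a^2+2\lambda^2. \tag{11}$$

For $a\le0$, the bound on $\psi(-u)$ shows that the right side is at most $\frac\beta{16}(1+2e_1)+C\lambda^2$. By (10), the excess objective is then at least $\beta\varepsilon/8-C\lambda^2\ge\beta\varepsilon/16$, when $C_0$ is large.

A minimizer therefore has $a>0$. For it, (10) and (11) give $2aA\ge\beta/16-C\lambda^2\ge\beta/32$. ∎

### Minimax analysis

The lower bounds share one testing argument. Suppose that Lemma 4 applies, and that the values of $R_0$ and $R_1$ at any $d$ points have laws within total variation distance $1/(2n)$. Conditionally on the design, the data under $(\mu_+,\nu_*)$ and $(\mu_-,\nu_*)$ are then within distance $1/2$. So for every estimator,

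$$P_+\big(\langle\hat Tu,\mathbf 1\rangle\le0\big)+P_-\big(\langle\hat Tu,\mathbf 1\rangle\ge0\big)\ge\tfrac12 ,$$

and consequently

$$\mathcal R(n,d,\eta)\ge\beta\varepsilon/64. \tag{12}$$

For a common design, the total variation condition is needed only at its own points.

*Proof of Theorem 2.* (i) Take $u=\mathbf 1$, $A=1/2$ and $R_i=\theta f_{x^i}$, with $x^i$ from Lemma 3 and $\theta\in(0,1]$. By (F3) and Lemma 3,

$$\varepsilon\ge c\theta\Delta m^{-s-1}\ge c\theta r,\qquad E\langle R,w\rangle^2\le C\theta^2d^{-2s-1}\|w\|^2\quad\text{for all }w.$$

Thus (5) holds with $\lambda^2=C\theta^2d^{-2s-1}\le C\theta^2r$. Here $\beta=1/(1+4\eta)$, so a small $\theta$, depending only on $s$ and $\eta$, ensures $C_0\lambda^2\le\beta\varepsilon$. Now apply (12).

(ii) If $d$ is bounded by a constant, then $r\ge d^{-s-1}\ge c$ and the zero operator suffices. So let $d$ be large. Since $L\ge d^{1/\kappa}$, the integer $k=\lfloor c_0L/(3\log(2d))\rfloor$ is positive and of order $L/\log d$. The condition on $\kappa$ says that $(4s+\frac12)/\kappa>s+\frac12$. Therefore

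$$k^{-4s-1}\le C(\log d)^{4s+1}\,d^{-(4s+1/2)/\kappa}\,L^{-1/2}\le Cr.$$

Apply Lemma 2 with rank $3k$ to both samples. Let $\hat J$ be the objective for $(\hat\mu,\hat\nu)$, shifted by the constant $E_\nu\|Y\|^2-E_{\hat\nu}\|Y\|^2$. Let $\hat T$ and $T_0$ minimize $\hat J$ and $J$, respectively.

For $T\in\{\hat T,T_0\}$, replacing $T$ by the operator $T'$ of Lemma 1 changes $\Psi_{\mu,\nu}$ and $\Psi_{\hat\mu,\hat\nu}$ by at most $Ck^{-4s-1}$. Use (3) for $T$ and (4) for $T'$. On the events of Lemma 2,

$$|J(T)-\hat J(T)|\le C(r^2+r+k^{-4s-1})\le Cr.$$

Hence $J(\hat T)-J(T_0)\le Cr$ on these events. They fail with probability at most $Cr^2$, and we always have

$$J(\hat T)\le(1+\eta^{-1/2})^2+1 . \tag{13}$$

Taking expectations proves (ii).

(iii) Let $m=2d$. At least $d$ of the $m$ bumps vanish at all design points. Let $x$ be the indicator vector of these bumps. Take $u=\mathbf 1$, $A=1/2$, $R_1=0$, and $R_0=\pm\theta f_x$ with a fair sign. Then $\varepsilon\ge c\theta d^{-s}$, and (5) holds with $\lambda=C\theta d^{-s}$. For a small constant $\theta$, (12) gives the lower bound.

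For the upper bound we may assume $d>\ell$. Replace each observed curve $X$ by the element nearest to $\tilde X$ in a finite $d^{-s}$-net of $\mathcal F$. By (F2), this moves each curve by at most $Cd^{-s}$. On the compact set $\mathcal F$, empirical measures converge in expected $W_1$ distance, uniformly over $\mathcal P$. So the empirical measures of the replaced curves are within $Cd^{-s}+o(1)$ of $\mu$ and $\nu$ in expectation. For $\|T\|_{HS}^2\le1/\eta$, the cost $\|Tf-g\|^2$ is $C$-Lipschitz on $\mathcal F\times\mathcal F$. Minimizing (1) for these empirical measures gives the claim. ∎

*Proof of Corollary 2.* Use the sources in the proof of Theorem 2(i), with $\log n\ge d$. Lemma 3(i) gives $\mu_+\sim_d\mu_-$. Lemma 4 gives $\langle(T_+-T_-)\mathbf 1,\mathbf 1\rangle\ge\beta/16$, where $\beta=1/(1+4\eta)$. ∎

When $\eta$ is small, the penalty no longer prevents an operator from using individual bumps. In the next proof we add a rare component of larger amplitude, so that using them incurs a transport cost instead.

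*Proof of Theorem 3.* (i) Take $m,\Delta,x^0,x^1$ from Lemma 3, and let $\theta\in(0,1/2]$. Let $y$ be uniform among the vectors in $\{-1,1\}^m$ with sum zero. Define

$$R_i=\begin{cases}\theta f_{x^i}&\text{with probability }1-\theta,\\ f_y&\text{with probability }\theta.\end{cases}$$

With $\mathbf e=(1,\dots,1)$, put

$$u=f_{\mathbf e}/\|f_{\mathbf e}\|,\qquad\sigma=\|b\|m^{-s-1}\Delta\asymp r,\qquad A=\sqrt\theta\,\sigma .$$

Then $Au=\sqrt\theta\,(\Delta/m)f_{\mathbf e}\in\frac12\mathcal F$. Also $\langle f_y,u\rangle=0$ and $\langle f_{x^i},u\rangle=\sigma S_i/\Delta$. Lemma 3(ii) yields

$$\varepsilon\ge c\sqrt\theta,\qquad E\langle R,u\rangle^2\le C\theta A^2 .$$

For $w\perp u$, there is a vector $v\perp\mathbf e$ with $\langle f_x,w\rangle=\langle x,v\rangle$ for all $x$. We have $E\langle y,v\rangle^2=\frac m{m-1}|v|^2$. With Lemma 3(iii), this gives

$$E|\langle R,w\rangle|\le C\theta|v|,\qquad E\langle R,w\rangle^2\ge\theta|v|^2 .$$

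So (5) holds with $\lambda^2=C\theta$, for every $\eta$.

If $\eta\le A^2$, then $\beta\ge1/2$. Fix $\theta$ to be a small absolute constant, so that $C_0\lambda^2\le\varepsilon/2$. Then $A^2\asymp r^2$, and (12) gives $\mathcal R(n,d,\eta)\ge c$.

(ii) Fix $k$ and put $z=r/\sqrt\eta$, so that $z\to0$. Eventually $k\log(2d)\le c_0L$. Apply Lemma 2 with rank $k$, define $\hat J,\hat T,T_0$ as before, and use the estimator $P_k\hat T$.

For $g\in\mathcal F$, (F1) gives $\|P_kTf-g\|^2\le\|Tf-g\|^2+Ck^{-2s}$. So replacing any $T$ by $P_kT$ increases $J$ and $\hat J$ by at most $Ck^{-2s}$.

For $T\in\{\hat T,T_0\}$, we have $\|P_kT\|_{HS}^2\le1/\eta$ and $\|P_kT\|_1\le\sqrt{k/\eta}$. On the events of Lemma 2, (3) and (4) give

$$|J(P_kT)-\hat J(P_kT)|\le C(z^2+\sqrt k\,z).$$

Since $\hat J(P_k\hat T)\le\hat J(\hat T)+Ck^{-2s}\le\hat J(P_kT_0)+Ck^{-2s}$, it follows that

$$J(P_k\hat T)-J(T_0)\le C(k^{-2s}+z^2+\sqrt k\,z).$$

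The bound (13) also holds for $P_k\hat T$, so the exceptional event contributes at most $C(r^2+z^2)$, which tends to zero. Thus $\limsup\mathcal R\le Ck^{-2s}$ for every $k$. ∎

## 6 Discussions and Future Work

For noiseless Hölder curves and a fixed penalty, random design points improve the large-sample accuracy of FOT from $d^{-s}$ to $d^{-s-1}$, and no design independent of the curves does better. The gain comes from estimating the distribution of the curves directly. It survives in infinite dimensions because the minimizers are of trace class.

### 6.1 Related work

Table 1 places the result among its closest predecessors.

| Work | Observations | Quantity estimated | Result |
|---|---|---|---|
| Zhu et al. (2021) | $d$ points per curve | FOT operator | consistency statement, no rate |
| Bakhvalov (1959) | $d$ random values of one curve | its integral | $d^{-s-1/2}$ |
| Novak (2001) | $d$ quantum queries to one curve | its integral | $d^{-s-1}$ |
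| Vinayak et al. (2019) | $d$ tosses of each of $n$ coins | law of the biases | $1/\sqrt{dL}$, for $d$ up to a small power of $n$ |
| This work | $d$ uniform points on each of $n$ curves | FOT operator, in excess objective | $d^{-s}/\sqrt{dL}$, for $d\le(\log n)^\kappa$ |

*Table 1: Dependence on the number of observations per unit.*

Minimax rates for transport maps in infinite dimensions were obtained by Ponnoprat and Imaizumi (2025) and, from paired data, by Jin et al. (2026). Those rates concern the number of sampled functions. Sharp rates in the number of design points are available for means and principal components (Cai and Yuan, 2011; Yan and Yao, 2026), which are determined by two-point marginals. We know of no earlier sharp rate in $d$ for FOT. Eliminating the linear map, as in Lemma 1, is familiar from cost-regularized transport (Sebbouh et al., 2024).

The factor $1/\sqrt{dL}$ is known from binomial mixtures, through the work of Li et al. (2015), Tian et al. (2017) and Vinayak et al. (2019). Their use of polynomial approximation and moment matching guided ours. The exponent $s+1$ is that of quantum integration (Novak, 2001). The splitting into a reconstruction and a residual, and the use of disjoint bumps, also come from numerical integration.

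Band-limited smoothing underlies the multivariate Jackson theorems of Newman and Shapiro (1964) and Yudin (1976), whose error bounds grow linearly with the dimension. The allocation in (6) replaces the dimension by the trace norm. The random product in Lemma 2 is the Poisson estimator of Beskos et al. (2006). The sequence $g$ in Lemma 3 is a dual polynomial of the kind used for symmetric Boolean functions (Paturi, 1992; Bun and Thaler, 2015). The link between such polynomials and equality of low-order marginals is due to Bogdanov et al. (2016).

### 6.2 Future work

- Our lower bounds remain valid when independent measurement noise is added, but Lemma 2 relies on exact values. We have not determined the rate with noise.
- Theorem 3 identifies the critical order of $\eta$. It does not give the exact risk when $\eta\to0$ more slowly than $r^2$.
- The estimator searches over a large finite set of measures and then solves a nonconvex problem. It would be useful to know whether a likelihood method that pools the curves attains the same rate at a practical cost.
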